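# A Simple Greedy Algorithm for the Unsplittable Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Azar and Regev that the unsplittable flow problem has a combinatorial, strongly polynomial $O(\sqrt m)$ approximation algorithm when no demand exceeds the smallest capacity. Here $m$ is the number of edges, the graph may be directed or undirected, and profits are arbitrary. The algorithm runs one greedy rule twice, once on the small demands and once on the large ones. The rule selects the flow with the most profit per unit of a Euclidean norm. The analysis uses the triangle inequality and the Cauchy–Schwarz inequality once each, and gives the ratio $2+6\sqrt m$. For unrestricted demands, the same argument gives the ratio $O(\sqrt{m\log(2+d_{max}/u_{min})})$, where $d_{max}$ is the largest demand and $u_{min}$ is the smallest capacity. In the bound of Azar and Regev for this case, the logarithm is outside the square root.

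## 1 Introduction

An instance of the unsplittable flow problem (UFP) consists of a directed or undirected graph with $n$ vertices and $m$ capacitated edges, together with $l$ requests. Request $j$ offers a profit $r_j$ for sending $d_j$ units of flow from $s_j$ to $t_j$ along one path. The task is to choose requests and paths that respect the capacities and earn as much as possible. Following [2], we call the problem *classical* if the largest demand $d_{max}$ is at most the smallest capacity $u_{min}$, and *extended* if demands are unrestricted.

**Previous results:** Kleinberg [9] gave an $O(\sqrt m)$ approximation for edge-disjoint paths, the case in which all demands, profits and capacities are 1. In directed graphs, a ratio of $m^{1/2-\epsilon}$ is NP-hard to achieve even in this case [7]. Baveja and Srinivasan [3] reached $O(\sqrt m)$ for the classical UFP by rounding a linear program. The main theorem of Azar and Regev [2, Theorems 3.1 and 3.3] is that a combinatorial, strongly polynomial algorithm achieves the same ratio. For the extended UFP they obtained $O(\sqrt m\log(2+d_{max}/u_{min}))$.

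Other algorithms cover particular settings. Kolman and Scheideler [10] analyze greedy algorithms when profits equal demands. Chekuri, Khanna and Shepherd [5] obtain $O(\sqrt n)$ for the classical UFP in undirected and acyclic graphs by linear programming. Primal-dual algorithms with exponential edge prices [4, 1] give constant ratios when $u_{min}/d_{max}=\Omega(\log m)$.

Our rule descends from the greedy algorithm for weighted set packing that ranks a set by its weight divided by the square root of its size. That algorithm is due to Halldórsson [8] and to Lehmann, O'Callaghan and Shoham [12], and our use of Cauchy–Schwarz follows [12]. Gonen and Lehmann [6] extended it to multi-unit auctions, with a ratio that grows with the total supply. Krysta [11] analyzed greedy rules of this kind for packing programs by dual fitting, with applications to routing. We did not have the text of [11], and claim no priority over it for the selection rule.

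**Our results:** We reprove the main theorem of [2] in full. Three ingredients come from that paper: the split of the demands at $u_{min}/2$, the edge lengths $1/u(e)$, and the observation that after the split an edge blocks a request only when a constant fraction of it is in use. We combine them with the rule that routes next the request $j$ and path $P$ maximizing

$$\frac{r_j}{d_j\sqrt{\sum_{e\in P}1/u(e)}}.$$

The denominator is a Euclidean norm of the flow being added, so the triangle inequality accounts for all accepted requests at once.

This removes most of the argument in [2]. There is no search for a threshold, no division of the optimum into good and bad routes, no case distinction on the number of heavily loaded edges, and no comparison of prefix sums. The three preprocessing steps used there for strong polynomiality also disappear. The proof needs no linear program, dual solution or potential function. The price is running time: we use up to $l^2$ shortest path computations, against $O(l\log(nl))$ in [2].

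We prove the following for directed and undirected graphs with arbitrary profits. Both algorithms are combinatorial and strongly polynomial.

- **Classical UFP** ($d_{max}\le u_{min}$): ratio $2+6\sqrt m$.
- **Extended UFP:** ratio $O\big(\min\{m,\sqrt{m\log(2+d_{max}/u_{min})}\}\big)$.

The square root of the logarithm in the second bound is the same dependence on $d_{max}/u_{min}$ that appears in the hardness results of [2, Theorem 5.3] and of Shepherd and Vetta [13, Theorem 1.5].

## 2 Notation

The graph is $G=(V,E)$, its capacities are $u(e)>0$, and the set of requests is $T$. We assume $d_j>0$, $r_j>0$ and $s_j\ne t_j$, since any other request can be accepted for free or discarded. For $S\subseteq T$ let $r(S)=\sum_{j\in S}r_j$. Paths are simple and logarithms are to base 2.

The *load* of an edge is the total demand routed through it. Request $j$ *fits* on an $s_j$–$t_j$ path $P$ if every $e\in P$ currently has load at most $u(e)-d_j$.

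We identify a path with its 0/1 vector in $\mathbb R^E$, and give this space the Euclidean norm

$$\|x\|=\Big(\sum_{e\in E}\frac{x(e)^2}{u(e)}\Big)^{1/2}.$$

Thus $\|P\|^2=\sum_{e\in P}1/u(e)$.

Fix an optimal solution, which routes each request $j$ of a set $\mathcal Q$ on a path $Q_j$. For $S\subseteq T$ put

$$w(S)=\sum_{j\in\mathcal Q\cap S}d_j\|Q_j\|^2 .$$

The optimal solution respects the capacities, so

$$w(S)\le w(T)=\sum_{e\in E}\frac1{u(e)}\sum_{j\in\mathcal Q:\,e\in Q_j}d_j\le m. \tag{1}$$

Finally, call $S$ *homogeneous* if, for each edge $e$, either all demands in $S$ are at most $\frac23u(e)$ or all are at least $\frac13u(e)$.

## 3 Algorithms for the UFP

### 3.1 The Classical Case

Let $T_1$ contain the requests with $d_j\le u_{min}/2$, and let $T_2=T\setminus T_1$. The *score* of request $j$ on path $P$ is

$$\sigma(j,P)=\frac{r_j}{d_j\|P\|}.$$

> $GROUTE(T)$:
> - run $Greedy(T_1)$ and $Greedy(T_2)$ separately, and return the more profitable routing
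>
> $Greedy(S)$:
> - start with all loads equal to zero
> - while some unrouted $j\in S$ fits on some path $P$, choose such a pair with maximum $\sigma(j,P)$ and route $j$ on $P$

The output is feasible, because a request is routed only where it fits.

**Theorem 3.1** *If $d_{max}\le u_{min}$, then $GROUTE$ earns at least $r(\mathcal Q)/(2+6\sqrt m)$.*

The theorem rests on one lemma, which does not assume $d_{max}\le u_{min}$.

**Lemma 3.2** *If $S$ is homogeneous and $Greedy(S)$ routes the set $\mathcal P$, then*

$$r(\mathcal Q\cap S)\le\big(1+3\sqrt{w(S)}\big)\,r(\mathcal P).$$

**Proof:** Let $P_i$ be the path chosen for $i\in\mathcal P$. Add up the chosen flows, each multiplied by its score:

$$z=\sum_{i\in\mathcal P}\sigma(i,P_i)\,d_i\,P_i\ \in\mathbb R^E .$$

The $i$th term has norm $r_i$, so the triangle inequality gives $\|z\|\le r(\mathcal P)$.

Let $\mathcal R=(\mathcal Q\cap S)\setminus\mathcal P$. Take $j\in\mathcal R$ and write $\sigma_j=\sigma(j,Q_j)$. Request $j$ fits on $Q_j$ at the start of the run but not at the end. Consider the first moment at which it does not fit. Some edge $e_j\in Q_j$ then has a load that is positive and greater than $u(e_j)-d_j$. Under either alternative in the definition of homogeneity, this load is at least $u(e_j)/3$. Every request contributing to it was chosen while $(j,Q_j)$ was available, and so had score at least $\sigma_j$. Hence

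$$z(e_j)\ge\sigma_j\,u(e_j)/3 .$$

The requests $j\in\mathcal R$ with $e_j=e$ all use $e$ in the optimal solution, so their demands sum to at most $u(e)$. Therefore

$$\sum_{j\in\mathcal R}d_j\sigma_j^2\le\sum_{e\in E}u(e)\Big(\frac{3z(e)}{u(e)}\Big)^2=9\|z\|^2\le9\,r(\mathcal P)^2 .$$

By the Cauchy–Schwarz inequality,

$$r(\mathcal R)=\sum_{j\in\mathcal R}d_j\sigma_j\|Q_j\|\le\Big(\sum_{j\in\mathcal R}d_j\sigma_j^2\Big)^{1/2}\Big(\sum_{j\in\mathcal R}d_j\|Q_j\|^2\Big)^{1/2}\le3\,r(\mathcal P)\sqrt{w(S)} .$$

The remaining requests of $\mathcal Q\cap S$ belong to $\mathcal P$ and contribute at most $r(\mathcal P)$. ∎

**Proof of Theorem 3.1:** The set $T_1$ is homogeneous, since its demands are at most $u(e)/2$ for every $e$. So is $T_2$, whose demands lie in $(u_{min}/2,\,u_{min}]$: they are all at most $\frac23u(e)$ if $u(e)\ge\frac32u_{min}$, and all exceed $\frac13u(e)$ otherwise. By Lemma 3.2 and (1), each of $r(\mathcal Q\cap T_1)$ and $r(\mathcal Q\cap T_2)$ is at most $1+3\sqrt m$ times the profit returned. Add the two bounds. ∎

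### 3.2 Strong Polynomiality

The algorithm is strongly polynomial as it stands.

**Theorem 3.3** *$Greedy(S)$ can be implemented in strongly polynomial time, using at most $|S|^2$ shortest path computations. Hence $GROUTE$ is a strongly polynomial $O(\sqrt m)$ approximation algorithm for the classical UFP.*

**Proof:** The best path for an unrouted request $j$ is a shortest $s_j$–$t_j$ path, under the lengths $1/u(e)$, among the edges with load at most $u(e)-d_j$. Each round runs Dijkstra's algorithm once per unrouted request, and then either routes a request or stops. This makes at most $|S|^2$ calls in total.

To avoid square roots, compare the squared scores $r_j^2/(d_j^2\|P\|^2)$. Loads are sums of at most $l$ demands, and path lengths are sums of at most $n$ reciprocals of capacities. So for rational input all numbers computed have polynomial size. ∎

### 3.3 The Extended Case

For unrestricted demands we only need to divide $T$ into more homogeneous sets.

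Let $c_1=u_{min}$, and let $c_{k+1}$ be the smallest edge capacity that is at least $2c_k$, for as long as one exists. This produces $c_1<\dots<c_h$ with $h\le m$. Put $\theta_k=\frac23c_k$ for $1\le k\le h$, together with $\theta_0=0$ and $\theta_{h+1}=\infty$. Define

$$S_k=\{j\in T:\theta_{k-1}<d_j\le\theta_k\},\qquad 1\le k\le h+1 .$$

> $EGROUTE(T)$:
> - run $Greedy(S_k)$ separately for each nonempty $S_k$, and return the most profitable routing

**Theorem 3.4** *For the extended UFP, $EGROUTE$ is a strongly polynomial algorithm with approximation ratio $O\big(\min\{m,\sqrt{m\log(2+d_{max}/u_{min})}\}\big)$.*

**Proof:** The sets $S_k$ are found by sorting and comparisons, so the running time follows from Theorem 3.3.

Given an edge $e$, let $i$ be the largest index with $c_i\le u(e)$. Then $u(e)<2c_i$, and so $\frac13u(e)<\theta_i\le\frac23u(e)$. The demands in any one $S_k$ are either all at most $\theta_i$ or all greater than $\theta_i$. Thus every $S_k$ is homogeneous.

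Let $N$ be the number of nonempty sets $S_k$, and let $A$ be the profit returned. We sum Lemma 3.2 over these sets. Since $\sum_kw(S_k)=w(T)\le m$ by (1), Cauchy–Schwarz gives

$$r(\mathcal Q)\le\Big(N+3\sum_k\sqrt{w(S_k)}\Big)A\le\big(N+3\sqrt{mN}\big)A .$$

Now $N\le h+1\le2m$, so the ratio is at most $5\sqrt{mN}$, which is $O(m)$.

For the other bound, note that $\theta_k\ge2^ku_{min}/3$ for $1\le k\le h$. If $S_{k+1}$ is nonempty, then $\theta_k<d_{max}$, and hence $2^k<3d_{max}/u_{min}$. It follows that $N\le3+\log(2+d_{max}/u_{min})$, which gives the claimed ratio. ∎

## 4 Conclusion

Ranking flows by profit per unit of Euclidean norm reduces the $O(\sqrt m)$ approximation for the classical UFP to a single short lemma. The assumption $d_{max}\le u_{min}$ is used only to divide the requests into two homogeneous sets. Without it there are more sets, but they share the one budget (1), which is why the logarithm moves under the square root.

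We have not treated the bounded-demand or online results of [2]. It would be interesting to know whether another norm gives an equally short proof of their bounds for $d_{max}\le u_{min}/K$.

## References

[1] Y. Azar, I. Gamzu, and S. Gutner. Truthful unsplittable flow for large capacity networks. In *Proc. 19th ACM SPAA*, 2007. arXiv:0804.2112.

[2] Y. Azar and O. Regev. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica*, 44(1):49–66, 2006. Theorem numbers refer to the manuscript of January 10, 2005.

[3] A. Baveja and A. Srinivasan. Approximation algorithms for disjoint paths and related routing and packing problems. *Mathematics of Operations Research*, 25(2):255–280, 2000.

[4] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM Journal on Computing*, 40(6):1587–1622, 2011.

[5] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2(7):137–146, 2006.

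[6] R. Gonen and D. Lehmann. Optimal solutions for multi-unit combinatorial auctions: branch and bound heuristics. In *Proc. 2nd ACM Conference on Electronic Commerce*, 2000.

[7] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. In *Proc. 31st ACM STOC*, pages 19–28, 1999.

[8] M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, 4(1):1–16, 2000.

[9] J. Kleinberg. *Approximation Algorithms for Disjoint Paths Problems*. PhD thesis, MIT, 1996.

[10] P. Kolman and C. Scheideler. Improved bounds for the unsplittable flow problem. *Journal of Algorithms*, 61(1):20–44, 2006.

[11] P. Krysta. Greedy approximation via duality for packing, combinatorial auctions and routing. In *Proc. 30th MFCS*, 2005.

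[12] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5):577–602, 2002.

[13] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.
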